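# A Finite-Time Analysis of Exploration in Three Time-Scale Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical online actor-critic algorithm learns a policy, a value function and the average reward. Its finite-time theory yields stationary points, which can be far from optimal when reward is hard to reach. In this work, we show that the algorithm can explore by itself if the average reward estimate starts high and is the slowest of the three variables. We use a hierarchical softmax policy and a fixed feature map that depends on neither the rewards nor the transition probabilities. In every finite Markov decision process with uniform mixing time $\tau$, the last iterate is then globally $\epsilon$-optimal, with high probability, after $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\tau,1/\epsilon)$ steps of one trajectory. For the ordinary softmax policy, the same holds with degree $\mathcal O(\log|\mathcal A|)$. No update rule is changed, and no coverage condition is assumed. The proof shows that the lag of the average reward estimate turns the algorithm into an interior-point method over stationary distributions. If this estimate instead uses the critic's step size, the same algorithm can need exponentially many samples.

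## 1 Introduction

Actor-critic (AC) methods [4, 17] pair a parameterized policy, the actor, with an estimate of its value function, the critic. In the online version for continuing tasks [26], each transition produces one temporal difference (TD) error, which moves both. A third variable estimates the average reward and is subtracted from every observed reward. The method samples from its current policy and has no other device for exploration.

Wu, Zhang, Xu and Gu [29] gave the first finite-time analysis of this algorithm along a single trajectory. They put the actor on a slow time scale, and the critic and the average reward on a common fast one. They showed that $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples suffice to reach $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$, up to the critic's approximation error. The rate has since been improved to $\tilde{\mathcal O}(\epsilon^{-2})$ [7, 23].

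However, a small gradient says little when reward is hard to find. In a combination lock, the uniform policy has an exponentially small gradient and earns almost nothing [2]. The usual routes to global optimality assume that the relevant states are visited often enough, or add an exploration device to the algorithm. This leaves a basic question: can the classical update rules find a near-optimal policy from polynomially many samples? We show that they can, and that the deciding step size is the one for the average reward. Our contributions are the following.

- We prove that the algorithm of [29], with suitable problem-independent features and step sizes ordered as *average reward $\ll$ actor $\ll$ critic*, finds a globally $\epsilon$-optimal policy from polynomially many samples (Theorem 4.7). The only assumption on the finite MDP is the uniform ergodicity of [29], which allows exponentially small visitation probabilities. There is no bonus, visit count, entropy term or natural gradient.
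- We identify the objective that the actor follows. When the estimate $\eta$ exceeds the current average reward, the actor ascends the Rényi entropy of the stationary distribution minus $\log(\eta-J(\theta))$ (Proposition 4.3). This is a version of Karmarkar's potential for linear programming.
- We prove that the order of the time scales matters. With all other inputs unchanged, running the average reward at the critic's step size makes the sample complexity exponential (Theorem 4.10).

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm. For a distribution $\mu$, let $\mu f=\sum_x\mu(x)f(x)$ and $\|f\|_\mu^2=\mu(f^2)$. The notation $\mathcal O(\cdot)$ hides only absolute constants in our own statements and proofs. Logarithms are natural.

## 2 Related work

**Analysis for actor-critic methods** Beyond stationarity [7, 23, 29], Kumar et al. [18, 19] proved global rates under a sufficient exploration assumption. Hamza and Chen [10] obtained $\tilde{\mathcal O}(\epsilon^{-2})$ for an off-policy method assuming only irreducibility. Their bound is polynomial in the inverse of the smallest stationary probability of the behavior policy. The closest work in spirit is that of Hu, Ji and Telgarsky [13], who analyzed a mirror ascent actor with an inner TD loop and no explicit exploration. Their bound is polynomial in $1/\epsilon$, but they note that its constants can be exponential on a combination lock. On the negative side, softmax policy gradient can take exponential time even with exact gradients [20].

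**Provable exploration** Polynomial guarantees without coverage are classical for optimistic algorithms [6, 15], and are known for policy gradient with bonuses [1]. These methods have much better exponents than ours. Our result concerns what the classical AC updates achieve without such additions. Entropies of the visitation distribution, including the Rényi entropy, have been used as explicit exploration objectives [11, 30]. Here the entropy is never estimated and does not appear in the algorithm.

**Optimistic initialization and baselines** Optimistic initial values are an old exploration heuristic [26], with guarantees for versions of Q-learning and model-based learning [9, 28]. Sun et al. [25] related a negative reward shift to optimistic initialization. Chung et al. [8] showed that baselines affect exploration through gradient noise. The effect studied here is present in the mean update. Our use of the potential follows the ideas of Karmarkar [16] and of Huard's method of centers [14].

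## 3 Preliminaries

### 3.1 Markov decision processes

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r)$ with $|\mathcal A|\ge2$ and rewards in $[0,1]$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|$. A policy $\pi_\theta$ induces the kernel
$$P_\theta(x,x')=\mathcal P(s'|x)\,\pi_\theta(a'|s'),\qquad x'=(s',a').$$
Let $\mu_\theta$ be its stationary distribution on $\mathcal X$. The average reward is $J(\theta)=\mu_\theta r$, and we write $J^*=\sup_\theta J(\theta)$. Under Assumption 4.1 below, $J^*$ is the optimal average reward of the MDP, since our policies approximate every deterministic stationary policy [24].

### 3.2 Softmax policies and the policy gradient theorem

Fix a rooted tree whose leaves are the actions and whose internal nodes have between $2$ and $B$ children. Identify a node $v$ with the set of leaves below it, and write $v^\uparrow$ for its parent. There is one parameter $\theta(s,v)$ for each state and non-root node. The policy walks down from the root, moving from $v^\uparrow$ to $v$ with probability
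$$\sigma_\theta(s,v)=\frac{e^{\theta(s,v)}}{\sum_{v':\,v'^\uparrow=v^\uparrow}e^{\theta(s,v')}}.$$
A tree of depth one gives the ordinary softmax, with $B=|\mathcal A|$. A binary tree gives the hierarchical softmax, with $B=2$.

The score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ has $(s,v)$ coordinate $\mathbb 1\{a\in v\}-\sigma_\theta(s,v)\mathbb 1\{a\in v^\uparrow\}$ and vanishes at other states. Hence $\|\psi_\theta\|^2\le2|\mathcal A|$ and $\|\nabla\psi_\theta\|\le1$.

We use the policy gradient theorem [27] in the following form; see also [21].

**Lemma 3.1.** For every $f:\mathcal X\to\mathbb R$,
$$\sum_x\mu_\theta(x)f(x)\psi_\theta(x)=\sum_x(f-P_\theta f)(x)\,\nabla\mu_\theta(x).$$

This follows by differentiating $\mu_\theta f=\mu_\theta P_\theta f$, using $\nabla P_\theta(x,x')=P_\theta(x,x')\psi_\theta(x')$.

### 3.3 The three time-scale actor-critic algorithm

The algorithm below is Algorithm 1 of [29]. Here $\phi_t$ is the feature vector at time $t$, and $\Pi_R$ projects onto the Euclidean ball of radius $R$.

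> **Algorithm 1** Online actor-critic
>
> **Input:** $\theta_0,\omega_0,\eta_0$, a radius $R$, and step sizes $\alpha_t,\beta_t,\gamma_t$.
>
> **For** $t=0,1,2,\dots$
> 1. Take $a_t\sim\pi_{\theta_t}(\cdot|s_t)$. Observe $r_t=r(s_t,a_t)$ and $s_{t+1}$.
> 2. $\delta_t=r_t-\eta_t+\phi_{t+1}^\top\omega_t-\phi_t^\top\omega_t$.
> 3. $\eta_{t+1}=\eta_t+\gamma_t(r_t-\eta_t)$.
> 4. $\omega_{t+1}=\Pi_R(\omega_t+\beta_t\delta_t\phi_t)$.
> 5. $\theta_{t+1}=\theta_t+\alpha_t\delta_t\psi_{\theta_t}(s_t,a_t)$.

Our critic consists of $K$ lookup tables indexed by the previous state-action pair. One table is consulted at each step. Draw labels $j_t\in\{1,\dots,K\}$ independently, with probabilities $p_j=p_1/j^2$, and set
$$y_t=(s_t,a_t,j_t),\qquad \phi_{t+1}=e_{y_t}\in\mathbb R^d,\qquad d=nK.$$
Here $e_y$ is a standard basis vector, and $y_{-1}$ and $s_0$ are arbitrary. Thus $\delta_t=r_t-\eta_t+\omega_t(y_t)-\omega_t(y_{t-1})$. In the terms of [29], this is a fixed feature map of norm one on the augmented state $(y_{t-1},s_t)$.

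We always start from $\theta_0=0$, $\omega_0=0$ and $\eta_0=2$.

## 4 Main theory

We first describe the mean dynamics. We then analyze the actor and the critic in turn and combine the two results.

### 4.1 Assumptions and propositions

**Assumption 4.1** (Uniform ergodicity). There are $m>0$ and $\rho\in(0,1)$ such that, under every $\pi_\theta$ and from every initial state, the law of $s_k$ is within total variation distance $m\rho^k$ of stationarity for all $k\ge0$.

Put $\tau=\lceil2m/(1-\rho)\rceil+4$. We do not assume that the TD matrix is negative definite, as [29] does. That condition fails for lookup tables.

Given $\epsilon,\delta_0\in(0,1)$, let $\Gamma=\log(4n/\epsilon)$ and $\ell_0=e^{-2\Gamma}/(4n)$. Take any integer $N\ge(n\tau/\epsilon)^{C\log B}$, where $C$ is a sufficiently large absolute constant. We use the constant step sizes and parameters
$$\gamma=\frac\Gamma T,\quad\alpha=\frac NT,\quad\beta=\frac{N^{36}}T,\qquad R=N^4,\quad K=N^9,\quad T=N^{150}\Big\lceil\log\frac2{\delta_0}\Big\rceil.\tag{4.1}$$
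Assumption 4.1 and (4.1) are in force unless stated otherwise.

Let $\nu_\theta$ be the stationary law of $(y,y')=(y_{t-1},y_t)$ under $\pi_\theta$, and write $y'=(x',j')$. With $\delta=r(x')-\eta+\omega(y')-\omega(y)$, the mean updates of the critic and the actor are
$$\bar g(\theta,\eta,\omega)=\mathbb E_{\nu_\theta}[\delta e_y],\qquad\bar h(\theta,\omega)=\mathbb E_{\nu_\theta}[\delta\psi_\theta(x')].$$
The second does not depend on $\eta$, because the score has mean zero. We call $\ell=\eta-J(\theta)$ the *lag*.

A positive lag pushes the critic against the boundary of its ball. The curvature of the ball then takes the place of negative definiteness.

**Proposition 4.2.** Suppose $\eta\le2$ and $\ell\ge\ell_0$. There are $\kappa\in[1/K,2/R]$ and $\omega^*=\omega^*(\theta,\eta)$ with $\|\omega^*\|=R$ and $\bar g(\theta,\eta,\omega^*)=\kappa\omega^*$. For all $\|\omega\|\le R$,
$$\langle\omega-\omega^*,\bar g(\theta,\eta,\omega)\rangle\le-\frac1{2K}\|\omega-\omega^*\|^2.\tag{4.2}$$
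On the set of such pairs $(\theta,\eta)$, the map $\omega^*$ is $\mathcal O(KR\sqrt n)$-Lipschitz.

To describe what this critic tells the actor, define
$$Z(\theta)=\sum_x\sqrt{\mu_\theta(x)},\qquad G(\theta,\eta)=2\log Z(\theta)-\log\big(\eta-J(\theta)\big),$$
$$F(\theta,\eta)=\nabla J(\theta)+2\ell\,\nabla\log Z(\theta)=\ell\,\nabla_\theta G(\theta,\eta).$$
We have $1\le Z\le\sqrt n$, and $2\log Z$ is the Rényi entropy of order $1/2$ of $\mu_\theta$.

**Proposition 4.3.** Suppose $\eta\le2$ and $\ell\ge\ell_0$. Then
$$\big\|\bar h\big(\theta,\omega^*(\theta,\eta)\big)-F(\theta,\eta)\big\|=\mathcal O\big(n^{3/2}\tau^2/\sqrt R\big).$$

So the lag acts as the coefficient of an entropy regularizer on the stationary distribution. Equivalently, the actor behaves as if it received the bonus $\ell/(Z\sqrt{\mu_\theta(x)})$. The error bound does not depend on $\min_x\mu_\theta(x)$.

**Remark 4.4.** Suppose $\mu_\theta>0$, take a single table, and let $R\to\infty$ with $(\theta,\eta)$ fixed. The actor's mean update then tends to
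$$-\frac\ell n\,\nabla_\theta\Big[n\log\big(\eta-J(\theta)\big)-\sum_x\log\mu_\theta(x)\Big];$$
see Appendix C.2. The bracket is Karmarkar's potential [16] for the linear program of the MDP, with bound $\eta$. This limit is not uniform when $\mu_\theta$ has tiny entries. The labels replace the geometric mean of $\mu_\theta$ by its power mean of order $1/2$, to which tiny entries contribute little.

Split the run into $M=N^{60}$ blocks of length $L=T/M$. Put $t_i=iL$, and write $\theta^i,\omega^i,\eta^i$ for the iterates at time $t_i$. Let $\hat\nu_i$ be the empirical law of $(y_{t-1},y_t)$ over $t_i\le t<t_{i+1}$. Define the event
$$\mathcal G=\big\{\|\hat\nu_i-\nu_{\theta^i}\|_1\le N^{-23}\text{ for all }i<M\big\}.$$

Let $\Omega$ be the closure of $\{\mu_\theta\}$, and regard $J$ and $Z$ also as functions on $\Omega$. We measure the remaining optimism by
$$\Lambda(\eta)=\min_{\mu\in\Omega}\frac{\eta-J(\mu)}{Z(\mu)^2}.$$
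This function is $1$-Lipschitz, and $\Lambda(2)\ge1/n$. Let $I$ be the first $i\le M$ with $\Lambda(\eta^i)<2\ell_0$, or $I=M$ if there is none. Since $\eta$ moves by at most $2\Gamma/M\le\ell_0$ within a block,
$$\Lambda(\eta_t)\ge\ell_0\qquad\text{for all }t\le t_I.\tag{4.3}$$
In particular, the critic error $\Delta_i=\|\omega^i-\omega^*(\theta^i,\eta^i)\|$ is defined for $i\le I$.

### 4.2 Convergence of the actor

The next theorem says that, given an accurate critic, the policy improves quickly enough to keep $\eta_t$ above $J^*$.

**Theorem 4.5.** Suppose that $\mathcal G$ occurs and that
$$\frac1M\sum_{i<I}\Delta_i\le N^{-2}.\tag{4.4}$$
Then $I=M$, and for all $t\le T$,
$$J^*<\eta_t\le J(\theta_t)+4n\,e^{-\gamma t}.\tag{4.5}$$

### 4.3 Convergence of the critic

**Theorem 4.6.** On $\mathcal G$, for every $i\le I$,
$$\Delta_i^2\le4R^2e^{-\beta t_i/K}+\mathcal O(nN^{-5}).$$
Consequently (4.4) holds.

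The first term is the initial error. The second collects the Markovian noise and the motion of the target $\omega^*$.

### 4.4 Convergence rate and sample complexity

Together, the last two theorems give our main result.

**Theorem 4.7.** Run Algorithm 1 with the parameters (4.1) on any finite MDP satisfying Assumption 4.1, from any initial state. With probability at least $1-\delta_0$, inequality (4.5) holds for all $t\le T$. In particular,
$$J^*-J(\theta_T)\le\epsilon.$$
For the smallest admissible $N$, the number of samples is
$$T\le\Big(\frac{|\mathcal S||\mathcal A|\tau}\epsilon\Big)^{\mathcal O(\log B)}\Big\lceil\log\frac2{\delta_0}\Big\rceil.$$
This is polynomial in all parameters for the hierarchical softmax. For the ordinary softmax, it is polynomial for each fixed number of actions.

**Remark 4.8.** The bound contains no distribution mismatch coefficient, hitting time, minimum stationary probability or approximation error. The estimate $\eta_t$ is an upper bound on $J^*$ throughout, so the lag plays the role of a duality gap.

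**Remark 4.9.** Discounted problems are included. For a discount factor $\rho$, restart from the initial state with probability $1-\rho$ at every step. Assumption 4.1 then holds with $m=1$, and $J$ equals $1-\rho$ times the discounted value of that state. No exploratory initial distribution is needed.

### 4.5 Necessity of the third time scale

**Theorem 4.10.** For every $S\ge2$, there is an MDP with $S$ states, two actions, $\tau=2S+4$, $J^*\ge1/e$ and a fixed initial state for which the following holds. Run Algorithm 1 with any $K$ and $R$, and with positive step sizes such that $\beta_t\le1/2$ is nonincreasing, $\gamma_t\le1$, and
$$\sup_t\frac{\alpha_t}{\beta_t}\cdot\sup_t\frac{\beta_t}{\gamma_t}\le\frac1{16d}.\tag{4.6}$$
Then, for every $T$, with probability at least $1-T(2/3)^{S-1}$,
$$J(\theta_t)\le(2/3)^{S-1}\qquad\text{for all }t\le T.$$

Condition (4.6) holds if we keep (4.1) and change only $\gamma$ to $\beta$. It also holds for the decaying schedules of [29] when the actor's leading constant is small enough. Hence the features and the optimistic start do not suffice on their own.

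## 5 Conclusion and discussion

We have shown that the classical online actor-critic updates can solve every uniformly ergodic finite MDP from polynomially many samples. The exploration comes from the error of the average reward estimate, which earlier analyses treat as a term to be made small.

The result has three limitations. The degree of the polynomial is very large and has not been optimized, so (4.1) is not a practical tuning. The proof uses the power-law labels, and we do not know whether a single table suffices. Finally, we do not know whether uniform ergodicity can be replaced by a bound on the diameter.

## A Proof Sketch

**Step 1: the critic produces a bonus.** The projection shrinks rarely used entries toward zero, while the lag drives the others far below zero. At a pair $x$, the probability of consulting a shrunken entry is roughly proportional to $1/\sqrt{\mu_\theta(x)}$. This gives Proposition 4.3.

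**Step 2: the potential increases.** The critic tracks $\omega^*$ by a moving-target argument of the kind used in [29]. The actor therefore ascends $G$, and the update of $\eta$ raises $G$ by a further $\gamma$ per step. So the lag decays geometrically, and $F$ is small at most times.

**Step 3: optimism is not lost.** The bonus keeps every branching probability away from zero. A minimum principle then shows that a policy with small $F$ nearly maximizes $G$ over all policies. At such a policy, $\eta$ falls slowly enough that $\Lambda(\eta)$ decays at rate at most $2\gamma$. Hence $\eta$ stays above $J^*$.

## B Preliminary Lemmas

All policies $\pi_\theta$ have the same transition graph. By Assumption 4.1 they share one recurrent class $\mathcal S_+$, which is closed under every action. The support of every $\mu_\theta$ is $\mathcal X_+=\mathcal S_+\times\mathcal A$. We drop the subscript $\theta$ when it is fixed.

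The iterates satisfy $\eta_t\in[0,2]$ and $|\delta_t|\le4R$. We use finitely many times that $N$ exceeds a quantity of size $(n\tau/\epsilon)^{\mathcal O(\log B)}$, and these uses determine $C$. In particular, $d\le N^{10}$.

### B.1 Probabilistic Lemmas

**Lemma B.1.** Fix $\theta$, and let $Q$ be the kernel of one of the chains $s_t$, $(s_t,a_t)$ or $(y_{t-1},y_t)$. For every function $f$ with stationary mean $\bar f$, there is a *Poisson solution* $\hat f$ satisfying $\hat f-Q\hat f=f-\bar f$ and $\|\hat f\|_\infty\le\tau\|f\|_\infty$.

*Proof.* Take $\hat f=\sum_{k\ge0}(Q^kf-\bar f)$. The first two terms are each bounded by $2\|f\|_\infty$. For $k\ge2$, condition on the next state. Assumption 4.1 then bounds the $k$-th term by $2m\rho^{k-2}\|f\|_\infty$. ∎

**Lemma B.2.** For every $f:\mathcal X_+\to\mathbb R$:

(a) $\|f-\mu f\|_\mu\le16\tau\|f-Pf\|_\mu$.

(b) If $f\ge Pf-2$, then $\mu f-\min f\le8\tau+2\|f-\mu f\|_\mu$.

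*Proof.* Let $C_k=k^{-1}\sum_{i<k}P^i$. Since $C_kf-\mu f=(\hat f-P^k\hat f)/k$, the map $f\mapsto C_kf-\mu f$ has norm at most $2\tau/k$ on $L^\infty$. Its norm on $L^1(\mu)$ is at most $2$. By interpolation, its norm on $L^2(\mu)$ is at most $2\sqrt{\tau/k}$.

For (a), take $k=16\tau$. As $P$ contracts $L^2(\mu)$,
$$\|f-\mu f\|_\mu\le\|f-C_kf\|_\mu+\tfrac12\|f-\mu f\|_\mu\le\tfrac k2\|f-Pf\|_\mu+\tfrac12\|f-\mu f\|_\mu.$$

For (b), assume $\min f=0$ and put $f_1=\min\{f,\mu f\}$. Iterating the hypothesis gives $f\ge C_kf-k\ge C_kf_1-k$. At a minimizer of $f$, this yields
$$0\ge\mu f_1-\frac{2\tau}k\mu f-k\ge\Big(1-\frac{2\tau}k\Big)\mu f-\|f-\mu f\|_\mu-k.$$
Take $k=4\tau$. ∎

### B.2 Smoothness of the Stationary Distribution

**Lemma B.3.** For $x\in\mathcal X_+$, we have $\|\nabla\log\mu_\theta(x)\|=\mathcal O(\sqrt n)$ and $\|\nabla^2\log\mu_\theta(x)\|=\mathcal O(n)$. Consequently, $J$ is $\mathcal O(\sqrt n)$-Lipschitz, and so is $\nu_\theta$ in the $\ell_1$ norm. For $\eta\in[0,2]$, the field $F$ has norm $\mathcal O(\sqrt n)$ and is $\mathcal O(n)$-Lipschitz in $(\theta,\eta)$.

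*Proof.* We use the Markov chain tree theorem [3]. In an irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on their edges.

Apply this on $\mathcal S_+$. In each tree, every state other than $s$ has exactly one outgoing edge. Expanding over actions and multiplying by $\pi_\theta(a|s)$ gives
$$\mu_\theta(x)=\frac{W_x(\theta)}{\sum_{x'}W_{x'}(\theta)},\qquad W_x(\theta)=\sum_{f:\mathcal S_+\to\mathcal A}c_{x,f}\prod_{s\in\mathcal S_+}\pi_\theta(f(s)|s),$$
where $c_{x,f}\ge0$ does not depend on $\theta$. The logarithm of each product has gradient norm at most $\sqrt{2n}$ and Hessian norm at most $1$.

The gradient of $\log\sum_ie^{g_i}$ is a weighted mean of the $\nabla g_i$. Its Hessian is the same weighted mean of the $\nabla^2g_i$, plus the covariance of the $\nabla g_i$. This proves the first two bounds, and then the same bounds for $\log Z$. The remaining claims follow from $\nabla\mu=\mu\nabla\log\mu$, its derivative, and the formula $\nu_\theta(y,y')=\mu_\theta(x)p_jP_\theta(x,x')p_{j'}$. ∎

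## C Proof of Main Theorems and Propositions

### C.1 Proof of Proposition 4.2

Fix $(\theta,\eta)$ and write $\bar g(\omega)=\mathbf A\omega+\mathbf b$, where $\|\mathbf b\|\le2$. Since $y$ and $y'$ have the same law, we have the familiar Dirichlet form identity (see [22])
$$\omega^\top\mathbf A\omega=-\tfrac12\mathbb E\big(\omega(y')-\omega(y)\big)^2\le0.\tag{C.1}$$
Thus $\omega_\kappa=(\kappa\mathbf I-\mathbf A)^{-1}\mathbf b$ is continuous in $\kappa>0$, solves $\bar g(\omega_\kappa)=\kappa\omega_\kappa$, and has norm at most $2/\kappa$. The coordinates of $\bar g$ sum to $\mathbb E\delta=-\ell$, so also $\|\omega_\kappa\|\ge\ell/(\kappa\sqrt d)$.

At $\kappa=2/R$ the norm is at most $R$. At $\kappa=1/K$ it is at least $\ell_0\sqrt{K/n}\ge R$. An intermediate $\kappa$ gives $\omega^*$.

For $\|\omega\|\le R=\|\omega^*\|$, (C.1) gives
$$\langle\omega-\omega^*,\bar g(\omega)\rangle\le\kappa\langle\omega-\omega^*,\omega^*\rangle\le-\frac\kappa2\|\omega-\omega^*\|^2.$$
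This proves (4.2).

Finally, take two pairs $(\theta_k,\eta_k)$, $k=1,2$, with fields $\bar g_k$ and targets $\omega_k^*$. The last display shows that $\langle\omega_1^*-\omega_2^*,\bar g_2(\omega_2^*)\rangle\le0$. Together with (4.2) for the first pair, this gives
$$\frac1{2K}\|\omega_1^*-\omega_2^*\|^2\le\big\langle\omega_1^*-\omega_2^*,\ \bar g_1(\omega_2^*)-\bar g_2(\omega_2^*)\big\rangle.$$
The second vector has norm at most $4R\|\nu_{\theta_1}-\nu_{\theta_2}\|_1+|\eta_1-\eta_2|$. Lemma B.3 now gives the Lipschitz bound, and with it the uniqueness of $\omega^*$. ∎

### C.2 Proof of Proposition 4.3

We work on $\mathcal X_+$.

**Step 1: an exact formula.** Put $\bar\omega(x)=\sum_jp_j\omega^*(x,j)$ and $U=P(r+\bar\omega)-\eta$. The equation for $\omega^*$ reads
$$\mu(x)p_j\big(U(x)-\omega^*(x,j)\big)=\kappa\,\omega^*(x,j).$$
Hence
$$\bar\omega=(1-k)U,\qquad\text{where}\quad k(x)=\sum_j\frac{\kappa p_j}{\mu(x)p_j+\kappa}\in[0,1].$$
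The function $f=r+\bar\omega$ therefore satisfies $f-Pf=r-\eta-kU$.

The score $\psi(x')$ has mean zero given $(y,s')$, so $\bar h(\theta,\omega^*)=\sum_x\mu(x)f(x)\psi(x)$. Put $w(x)=-\mu(x)k(x)U(x)$. Lemma 3.1 and $\mu(f-Pf)=0$ give
$$\bar h(\theta,\omega^*)=\nabla J+\sum_xw(x)\nabla\log\mu(x),\qquad\sum_xw(x)=\ell.\tag{C.2}$$
The field $F$ has the same form, with weights $\ell\sqrt{\mu(x)}/Z$. By Lemma B.3 and $\kappa\le2/R$, it suffices to show
$$\big\|w-\ell\sqrt\mu/Z\big\|_1=\mathcal O(n\tau^2\sqrt\kappa).\tag{C.3}$$

**Step 2: summing over labels.** Let $z^2=p_1\mu(x)/\kappa\le K$, with $z>0$. Then $\mu(x)k(x)=\kappa\sum_{j\le K}z^2/(z^2+j^2)$. Comparison with an integral places this sum between $\pi z/2-1-z^2/K$ and $\pi z/2$.

Put $c_1=\pi\sqrt{p_1}/2$. It lies in $[1.2,1.6]$ because $6/\pi^2\le p_1\le1$. We obtain
$$0\le c_1\sqrt{\kappa\mu(x)}-\mu(x)k(x)\le2\kappa.\tag{C.4}$$
In particular, $\bar k:=\sum_x\mu(x)k(x)\ge1.2\sqrt\kappa-2n\kappa\ge\sqrt\kappa$.

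**Step 3: $U$ is nearly constant.** By definition, $U=P(r-\eta+(1-k)U)$. So $|U|\le2+P((1-k)|U|)$.

Let $\hat f$ be the Poisson solution for $Pk$, and put $E=(1+\tau-\hat f)/\bar k$. Then $1/\bar k\le E\le3\tau/\bar k$, and
$$P\big((1-k)E\big)\le PE-Pk/\bar k=E-1.$$
Let $\varrho=\max|U|/E$. At a maximizer, $\varrho E\le2+\varrho(E-1)$, so $\varrho\le2$. Thus $\|U\|_\infty\le6\tau/\sqrt\kappa$.

By (C.4), $\|kU\|_\mu^2\le c_1^2\kappa n\|U\|_\infty^2=\mathcal O(n\tau^2)$. Since $U-PU=P(r-\eta-kU)$, Lemma B.2(a) gives $\|U-\bar U\|_\mu=\mathcal O(\tau^2\sqrt n)$, where $\bar U=\mu U$.

**Step 4: conclusion.** By (C.4) and the Cauchy–Schwarz inequality,
$$\big\|w+c_1\sqrt\kappa\,\bar U\sqrt\mu\big\|_1\le2n\kappa\|U\|_\infty+c_1\sqrt{\kappa n}\,\|U-\bar U\|_\mu=\mathcal O(n\tau^2\sqrt\kappa).$$
Summing coordinates shows that $|\ell+c_1\sqrt\kappa\,\bar UZ|$ obeys the same bound. The two bounds together prove (C.3). ∎

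*Proof of Remark 4.4.* For $K=1$, the norm bounds in Appendix C.1 still give $\omega^*$ with $0<\kappa\le2/R$. Formula (C.2) holds with $w=-\kappa\omega^*$. Here $\|w\|\le2$ and $\mathbf Aw=\kappa(w+\mathbf b)\to0$. By (C.1) and irreducibility, every limit point of $w$ is constant. Its coordinates sum to $\ell$, so they equal $\ell/n$. ∎

### C.3 Proof of Theorem 4.5

We need four lemmas, which are proved in Appendix D. The first controls a single block.

**Lemma C.1.** For $t_i\le t\le t_{i+1}$,
$$\|\theta_t-\theta^i\|+|\eta_t-\eta^i|=\mathcal O(\sqrt nN^{-55}),\qquad\|\omega_t-\omega^i\|\le4RN^{-24}.$$
Moreover, $\mathbb P(\mathcal G)\ge1-\delta_0$. On $\mathcal G$, with sums over $t_i\le t<t_{i+1}$,
$$\begin{aligned}
\tfrac1L\textstyle\sum_t\delta_t\phi_t&=\bar g(\theta^i,\eta^i,\omega^i)+\mathcal O(RN^{-23}),\\
\tfrac1L\textstyle\sum_t\delta_t\psi_{\theta_t}(s_t,a_t)&=\bar h(\theta^i,\omega^i)+\mathcal O(\sqrt nRN^{-23}),\\
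\tfrac1L\textstyle\sum_t(r_t-\eta_t)&=J(\theta^i)-\eta^i+\mathcal O(N^{-23}).
\end{aligned}$$

The next two keep the softmax from saturating.

**Lemma C.2.** Let $\sigma_0=c_0\ell_0^2/(n\tau^2)$, where $c_0\in(0,1)$ is a suitable absolute constant. If $\eta\le2$, $\Lambda(\eta)\ge\ell_0$ and $\sigma_\theta(s,v)\le\sigma_0$, then the $(s,v)$ coordinate of $F(\theta,\eta)$ is nonnegative.

**Lemma C.3.** Let $\vartheta(u)$ be a continuously differentiable path on a compact interval, starting at $0$. Suppose it has at most $B$ coordinates and that they sum to zero. Suppose also, for some $D>0$, that $\dot\vartheta_v\ge0$ whenever $\vartheta_v\le\max_{v'}\vartheta_{v'}-D$. Then, at all times,
$$\max_v\vartheta_v-\min_v\vartheta_v\le D(1+\log B).$$

Now set
$$D=2+\log\frac1{\sigma_0},\qquad\sigma_1=\frac{e^{-2-D(1+\log B)}}B,\qquad\iota=\frac1{300n^2},\qquad\zeta=\frac{\sigma_1(\iota\ell_0)^3}{81n\tau^2}.$$
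These do not depend on $N$, and $1/\zeta\le(n\tau/\epsilon)^{\mathcal O(\log B)}$. The last lemma compares the lag at a nearly stationary point of $G$ with the lag at a global maximizer.

**Lemma C.4.** Suppose that $\eta\le2$, $\Lambda(\eta)\ge\ell_0$, $\sigma_\theta(s,v)\ge\sigma_1$ for all $(s,v)$, and $\|F(\theta,\eta)\|\le\zeta$. Then every minimizer $\mu^\circ$ in the definition of $\Lambda(\eta)$ satisfies
$$\eta-J(\theta)\le2\Lambda(\eta)Z(\mu^\circ)^2.$$

*Proof of Theorem 4.5.*

**Step 1: a perturbed flow.** Let $\theta(u)$ and $\eta(u)$ linearly interpolate $\theta^i$ and $\eta^i$ at $u=i/M$, for $0\le u\le u_1:=I/M$. As in (4.3), $\Lambda(\eta(u))\ge\ell_0$ on this interval. Hence $\ell\ge\ell_0$ and $G\le\log(1/\ell_0)$. Define errors $\xi_\theta,\xi_\eta$ by
$$\dot\theta=NF(\theta,\eta)+\xi_\theta,\qquad\dot\eta=-\Gamma\ell+\xi_\eta.$$
On block $i$, the derivatives $\dot\theta$ and $\dot\eta$ are $N$ and $\Gamma$ times the last two averages in Lemma C.1. The map $\bar h$ is $\sqrt{2n}$-Lipschitz in $\omega$. Proposition 4.3 and Lemma B.3 therefore give
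$$\|\xi_\theta\|=N\cdot\mathcal O\big(\sqrt nRN^{-23}+\sqrt n\Delta_i+n^{3/2}\tau^2N^{-2}+n^{3/2}N^{-55}\big),\qquad|\xi_\eta|=\mathcal O(\Gamma N^{-23}).$$
By (4.4),
$$\xi:=\int_0^{u_1}\big(\|\xi_\theta\|+|\xi_\eta|\big)\,du=\mathcal O(n^{3/2}\tau^2/N).$$

**Step 2: growth of the potential.** Almost everywhere,
$$\frac{dG}{du}=\frac{N\|F\|^2}\ell+\Gamma+\frac{\langle F,\xi_\theta\rangle-\xi_\eta}\ell.$$
The absolute value of the last term integrates to $\mathcal O(\sqrt n\,\xi/\ell_0)\le\log(3/2)$. Since $\ell\le2$, the initial value of $G$ is at least $-\log2$, and
$$G(\theta(u),\eta(u))\ge\Gamma u-\log3+\frac N2\int_0^u\|F\|^2.$$
This has two consequences. First,
$$\ell(u)=Z^2e^{-G}\le3ne^{-\Gamma u}.\tag{C.5}$$
Second, the set $\mathcal B=\{u\le u_1:\|F\|>\zeta\}$ has measure $|\mathcal B|\le2\log(3/\ell_0)/(N\zeta^2)$.

**Step 3: no saturation.** Put $\vartheta(u)=\theta(u)-\int_0^u\xi_\theta$. Then $\dot\vartheta=NF$ and $\|\vartheta-\theta\|_\infty\le1$.

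Restrict $\vartheta$ to one state and the children of one node. These coordinates of $F$ sum to zero, because a common shift of them does not change the policy. If $\vartheta_v$ is at least $D$ below the largest of them, then $\sigma_\theta(s,v)\le e^{2-D}=\sigma_0$, and so $\dot\vartheta_v\ge0$ by Lemma C.2. Lemma C.3 now gives $\sigma_{\theta(u)}(s,v)\ge\sigma_1$ for all $(s,v)$ and all $u\le u_1$.

**Step 4: optimism persists.** Write $\Lambda_u=\Lambda(\eta(u))$, which is Lipschitz in $u$. Fix a point $u$ where $\Lambda_u$ and $\eta(u)$ are differentiable, and a minimizer $\mu^\circ$ there. The function $(\eta(\cdot)-J(\mu^\circ))/Z(\mu^\circ)^2$ lies above $\Lambda_{(\cdot)}$ and touches it at $u$. So
$$\dot\Lambda_u=\frac{-\Gamma\ell+\xi_\eta}{Z(\mu^\circ)^2}.$$
Use Lemma C.4 outside $\mathcal B$, and $\ell\le2$ inside it. This gives
$$\dot\Lambda_u\ge-2\Gamma\Lambda_u-2\Gamma\,\mathbb 1\{u\in\mathcal B\}-|\xi_\eta|.$$
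Integrating with the factor $e^{2\Gamma u}$,
$$\Lambda_{u_1}\ge e^{-2\Gamma}/n-2\Gamma|\mathcal B|-\xi\ge4\ell_0-\ell_0,$$
because $N$ is large. Thus $\Lambda(\eta^I)\ge3\ell_0$, which forces $I=M$.

By (4.3), $\eta_t>J^*$ for all $t\le T$. For $t$ in block $i$, (C.5) and Lemmas B.3 and C.1 give
$$\eta_t-J(\theta_t)\le3ne^{-\gamma t_i}+\mathcal O(nN^{-55})\le4ne^{-\gamma t}.$$
The last step uses $\gamma(t-t_i)\le\Gamma/M$ and $e^{-\gamma t}\ge\epsilon/(4n)$. ∎

### C.4 Proof of Theorem 4.6

Fix $i<I$ and write $\omega^*=\omega^*(\theta^i,\eta^i)$. The projection does not increase the distance to $\omega^*$, so
$$\|\omega_{t+1}-\omega^*\|^2\le\|\omega_t-\omega^*\|^2+2\beta\langle\omega_t-\omega^*,\delta_t\phi_t\rangle+16\beta^2R^2.$$
Sum over the block, noting that $L\beta=N^{-24}$. By Lemma C.1, replacing $\omega_t$ by $\omega^i$ changes each inner product by $\mathcal O(R^2N^{-24})$. The same lemma and (4.2) then give
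$$\begin{aligned}
\|\omega^{i+1}-\omega^*\|^2&\le\Delta_i^2+2L\beta\big\langle\omega^i-\omega^*,\bar g(\theta^i,\eta^i,\omega^i)\big\rangle+\mathcal O(L\beta R^2N^{-23})\\
&\le(1-N^{-33})\Delta_i^2+\mathcal O(N^{-39}).
\end{aligned}$$
By Proposition 4.2 and Lemma C.1, the target moves by $\mathcal O(KRnN^{-55})=\mathcal O(nN^{-42})$ over the block. This changes the squared distance by at most $4R$ times as much. Therefore
$$\Delta_{i+1}^2\le(1-N^{-33})\Delta_i^2+\mathcal O(nN^{-38}).$$
Since $\Delta_0\le2R$ and $iN^{-33}=\beta t_i/K$, unrolling proves the first claim. Taking square roots and averaging,
$$\frac1M\sum_{i<I}\Delta_i=\mathcal O\big(RN^{33}/M+\sqrt nN^{-5/2}\big)\le N^{-2}.\qquad∎$$

### C.5 Proof of Theorem 4.7

By Lemma C.1, $\mathbb P(\mathcal G)\ge1-\delta_0$. On $\mathcal G$, Theorem 4.6 gives (4.4), and Theorem 4.5 then gives (4.5). Finally, $4ne^{-\gamma T}=\epsilon$. ∎

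### C.6 Proof of Theorem 4.10

The states are $1,\dots,S$, and the run starts at $1$. At each step, the process is reset to state $1$ with probability $1/S$. Otherwise, the action *right* moves it from $s$ to $\min\{s+1,S\}$, and the other action moves it to $1$. The reward is $1$ at state $S$ and $0$ elsewhere.

The resets give Assumption 4.1 with $m=1$ and $\rho=1-1/S$. Always moving right earns $(1-1/S)^{S-1}\ge1/e$.

Consider the steps before the first visit to $S$. There $r_t=0$, so $\eta_t\ge0$ and $\sum_t\gamma_t\eta_t\le2$. We bound the total motion of the critic by a Lyapunov function suggested by the theory of consensus dynamics [12]. Let
$$\Phi(\omega)=\sum_{\{z,z'\}}|\omega(z)-\omega(z')|,\qquad\Phi_y(\omega)=\sum_z|\omega(y)-\omega(z)|,\qquad\Psi_\beta(\omega,y)=\frac{\Phi(\omega)-\beta\Phi_y(\omega)}{1-\beta}.$$
The first sum is over unordered pairs of indices. In $\Psi_\beta$, pairs containing $y$ have weight $1$, and the others have weight $1/(1-\beta)\le2$.

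Write $y=y_{t-1}$, $y'=y_t$, $\beta=\beta_t$ and $b_t=\omega_t(y')-\omega_t(y)$, so that $\delta_t=b_t-\eta_t$. First apply the part $\omega^+=\omega_t+\beta b_te_y$ of the update. Convexity of the absolute value gives
$$\Phi(\omega^+)-\Phi(\omega_t)=\Phi_y(\omega^+)-\Phi_y(\omega_t)\le\beta\big(\Phi_{y'}(\omega_t)-|b_t|-\Phi_y(\omega_t)\big).$$
Also $\Phi_{y'}(\omega^+)=\Phi_{y'}(\omega_t)-\beta|b_t|$. Hence
$$\Psi_\beta(\omega^+,y')\le\Psi_\beta(\omega_t,y)-\beta|b_t|.$$
Subtracting $\beta\eta_te_y$ then raises $\Psi_\beta$ by at most $2(d-1)\beta\eta_t$. The projection rescales by a factor of at most one, so it does not raise $\Psi_\beta$. Neither does lowering $\beta_t$ to $\beta_{t+1}$.

Since $\Psi$ starts at zero and is nonnegative, $\sum_t\beta_t|b_t|\le2(d-1)\sum_t\beta_t\eta_t$. Thus $\sum_t\beta_t|\delta_t|\le2d\sum_t\beta_t\eta_t$, and (4.6) yields
$$\sum_t\alpha_t|\delta_t|\le\frac1{16d}\cdot2d\sum_t\gamma_t\eta_t\le\frac14.$$
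Each step changes the difference of the two logits at a state by at most $2\alpha_t|\delta_t|$. So, up to the first visit to $S$, these differences are at most $1/2$, and every action has probability below $2/3$.

Being at $S$ requires the previous $S-1$ actions to be *right*. Hence a first visit occurs at any given time with probability at most $(2/3)^{S-1}$. For the same reason, a policy whose action probabilities are all below $2/3$ has average reward at most $(2/3)^{S-1}$. A union bound over $t<T$ finishes the proof. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma C.1

Within a block, $\theta$ moves by at most $4R\sqrt{2n}\,L\alpha$, $\eta$ by at most $2L\gamma$, and $\omega$ by at most $4RL\beta$. Substituting (4.1) gives the first claim.

For the probability bound, we use the Poisson equation method [5]. Let $o_t=(y_{t-1},y_t)$, and let $Q_\theta$ be its kernel under $\pi_\theta$. Given the history through $y_t$, the parameter $\theta_{t+1}$ is known, and $o_{t+1}\sim Q_{\theta_{t+1}}(o_t,\cdot)$.

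Let $f$ be the indicator of one value of $o$, and let $\hat f$ be its Poisson solution for $Q_{\theta^i}$. Summing over block $i$,
$$\begin{aligned}
L(\hat\nu_if-\nu_{\theta^i}f)={}&\hat f(o_{t_i})-\hat f(o_{t_{i+1}})+\sum_t\big(\hat f(o_{t+1})-Q_{\theta_{t+1}}\hat f(o_t)\big)\\
&+\sum_t(Q_{\theta_{t+1}}-Q_{\theta^i})\hat f(o_t).
\end{aligned}$$
The boundary terms contribute at most $2\tau$. The policy is $\sqrt{2n}$-Lipschitz in the $\ell_1$ norm, so each term of the last sum is $\mathcal O(\tau nN^{-55})$.

The middle sum is a martingale with increments bounded by $2\tau$. Apply Azuma's inequality and a union bound over the $d^2M$ choices of $(f,i)$. With probability at least $1-\delta_0$, all these martingales are bounded in absolute value by
$$2\tau\sqrt{2L\log(2d^2M/\delta_0)}=\mathcal O(L\tau N^{-44}).$$
Summing over the $d^2\le N^{20}$ indicators gives $\|\hat\nu_i-\nu_{\theta^i}\|_1=\mathcal O(\tau N^{-24})\le N^{-23}$.

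For the averages, first freeze the parameters at time $t_i$. This changes $\delta_t$ by $\mathcal O(RN^{-24})$, and changes $\eta_t$ and the score by $\mathcal O(\sqrt nN^{-55})$. The three frozen summands are functions of $o_t$ bounded by $4R$, $4R\sqrt{2n}$ and $2$. On $\mathcal G$, replacing $\hat\nu_i$ by $\nu_{\theta^i}$ costs at most $N^{-23}$ times these bounds. ∎

### D.2 Proof of Lemma C.2

For $s\notin\mathcal S_+$, the coordinate is zero, since $\mu_\theta$ does not depend on $\theta(s,\cdot)$. So we work on $\mathcal X_+$.

Put $c=\ell/Z$. The hypotheses give $\ell_0\le c\le2$. The function $r+c/\sqrt\mu-\eta$ has stationary mean $J+cZ-\eta=0$. So there is a function $H$ with
$$H=r+\frac c{\sqrt\mu}-\eta+PH,\qquad\min H=0.\tag{D.1}$$
We have $\|H-PH\|_\mu\le2+2\sqrt n$ and $H\ge PH-2$. By Lemma B.2, $\|H\|_\mu\le C_1\tau\sqrt n$ for an absolute constant $C_1$.

For a node $v$, put
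$$\mu(s,v)=\sum_{a\in v}\mu(s,a),\qquad H(s,v)=\frac1{\mu(s,v)}\sum_{a\in v}\mu(s,a)H(s,a).$$
Then (D.1) and the Cauchy–Schwarz inequality give
$$\frac c{\sqrt{\mu(s,v)}}-2\le H(s,v)\le\frac{C_1\tau\sqrt n}{\sqrt{\mu(s,v)}}.\tag{D.2}$$

By Lemma 3.1, $\sum_x\mu(x)H(x)\psi(x)=\nabla J+2c\nabla Z=F$. Using $\mu(s,v)=\sigma(s,v)\mu(s,v^\uparrow)$, the $(s,v)$ coordinate of $F$ is
$$F_{s,v}=\mu(s,v)\big(H(s,v)-H(s,v^\uparrow)\big).\tag{D.3}$$
By (D.2),
$$H(s,v)-H(s,v^\uparrow)\ge\frac1{\sqrt{\mu(s,v^\uparrow)}}\Big(\frac{\ell_0}{\sqrt{\sigma(s,v)}}-2-C_1\tau\sqrt n\Big).$$
With $c_0=(C_1+2)^{-2}$, this is nonnegative whenever $\sigma(s,v)\le\sigma_0$. ∎

### D.3 Proof of Lemma C.3

The largest coordinate is nonnegative, so a coordinate cannot decrease while it is below $-D$. Hence $\min_v\vartheta_v\ge-D$.

Let there be $k_0\le B$ coordinates. Let $b_k\ge0$ be the supremum, over time, of the mean of the $k$ largest. Then $b_{k_0}=0$.

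Fix a set of $k<k_0$ coordinates with mean $\bar\vartheta$. Suppose that at some time $\bar\vartheta>b_{k+1}+D/(k+1)$. Every coordinate $v$ outside the set satisfies $(k\bar\vartheta+\vartheta_v)/(k+1)\le b_{k+1}$. Hence $\vartheta_v<\bar\vartheta-D$, and so $\dot\vartheta_v\ge0$. The total is constant, so the derivative of $\bar\vartheta$ is nonpositive at that time.

As $\bar\vartheta$ starts at zero, it never exceeds $b_{k+1}+D/(k+1)$. Thus $b_k\le b_{k+1}+D/(k+1)$, and
$$b_1\le D\sum_{k=2}^B\frac1k\le D\log B.\qquad∎$$

### D.4 Proof of Lemma C.4

Keep $c$ and $H$ from Appendix D.2. Let $V(s)$ be the value of $H(s,\cdot)$ at the root, so that $PH(x)=\sum_{s'}\mathcal P(s'|x)V(s')$. Evaluating (D.1) at a minimizer of $H$ shows that $\min V\le2$. Put $q(x)=\max\{\sqrt{\mu(x)},\iota\}$ for $x\in\mathcal X$.

**Step 1: a minimum principle.** We claim that every $\mu^\circ\in\Omega$ satisfies
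$$J(\mu^\circ)+c\sum_x\frac{\mu^\circ(x)}{q(x)}\le\eta+\iota\ell_0.\tag{D.4}$$
By continuity, we may take $\mu^\circ=\mu_{\theta^\circ}$. Let $P^\circ$ be the state kernel of $\pi_{\theta^\circ}$, and put
$$f(s)=\sum_a\pi_{\theta^\circ}(a|s)\Big(r(s,a)+\frac c{q(s,a)}\Big)\in[0,3/\iota].$$
Its stationary mean $\bar f$ under $P^\circ$ is the left side of (D.4). Its Poisson solution satisfies $\|\hat f\|_\infty\le3\tau/\iota$.

Choose $s\in\mathcal S_+$ minimizing $V-\hat f$. Then $V(s)\le2+6\tau/\iota\le7\tau/\iota$.

We now walk down the tree at $s$. If $H(s,v)\le8\tau/\iota$, then (D.2) gives $\mu(s,v)\ge(\iota\ell_0/(9\tau))^2$. Each child $v'$ carries at least a fraction $\sigma_1$ of this mass. By (D.3) and $\|F\|\le\zeta$,
$$H(s,v')\le H(s,v)+\iota\ell_0/n.$$
The depth is less than $n$, so the bound $8\tau/\iota$ persists along every branch. By induction, $H(s,a)\le V(s)+\iota\ell_0$ for every action $a$.

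Average this over $a\sim\pi_{\theta^\circ}(\cdot|s)$. Using (D.1), $q\ge\sqrt\mu$ and the choice of $s$,
$$\begin{aligned}
V(s)+\iota\ell_0&\ge f(s)-\eta+P^\circ V(s)\\
&\ge f(s)-\eta+P^\circ\hat f(s)+V(s)-\hat f(s)=\bar f-\eta+V(s).
\end{aligned}$$
This proves (D.4).

**Step 2: comparison with the maximizer of $G$.** Let $\mu^\circ$ attain $\Lambda=\Lambda(\eta)$, and put $Z^\circ=Z(\mu^\circ)$. Since $\eta-J(\mu^\circ)=\Lambda(Z^\circ)^2\ge\ell_0$, inequality (D.4) gives
$$c\sum_x\frac{\mu^\circ(x)}{q(x)}\le(1+\iota)\Lambda(Z^\circ)^2.$$
Let $\bar q=\sum_xq(x)\in[Z,(1+n\iota)Z]$. Define the probability vectors $\mathbf u=q/\bar q$ and $\mathbf u^\circ=\sqrt{\mu^\circ}/Z^\circ$, and put
$$\chi^2=\sum_x\frac{(\mathbf u^\circ(x)-\mathbf u(x))^2}{\mathbf u(x)},\qquad\text{so that}\qquad\sum_x\frac{\mu^\circ(x)}{q(x)}=\frac{(Z^\circ)^2}{\bar q}(1+\chi^2).$$
With $\lambda=\ell/Z^2$ we have $c=\lambda Z$, and therefore
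$$\frac\lambda\Lambda(1+\chi^2)\le(1+\iota)(1+n\iota)\le1+\frac1{100n}.$$
Both factors on the left are at least one. Hence $\lambda\le1.01\Lambda$, and $\|\mathbf u^\circ-\mathbf u\|\le\chi\le1/(10\sqrt n)\le1/(10Z)$.

Finally, $\|\mathbf u^\circ\|=1/Z^\circ$ and $\|\mathbf u\|\le(1+\iota\sqrt n)/Z\le1.01/Z$. The triangle inequality gives $Z\le1.11Z^\circ$. Therefore
$$\ell=\lambda Z^2\le1.01\cdot1.11^2\,\Lambda(Z^\circ)^2\le2\Lambda(Z^\circ)^2.\qquad∎$$
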